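# The Approximation Threshold for Maximizing Agreements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well agreement with a sample of $m$ examples in dimension $n$ can be maximized in polynomial time. The classes considered are monomials, monotone monomials, axis-aligned hyper-rectangles, closed balls and half-spaces. Under the randomized Exponential Time Hypothesis, we show for each of them that the ratio $2-m^{-\alpha}$ is achievable in randomized polynomial time if and only if $\alpha\ge 1/2$. Earlier hardness results stopped at ratios of the form $2-m^{-o(1)}$.

For the first three classes we also find the order of the second term. The ratio $2-C\sqrt{\log(mn)/m}$ is achievable for every constant $C$. Under the gap version of the hypothesis, it is not achievable for any $C$ tending to infinity.

## 1 INTRODUCTION

An agnostic learner is asked to compete with the best member of a hypothesis class on data that no member need fit. If its output must belong to the class, it faces the following optimization problem:

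> *given $m$ labeled examples, find a member of the class that labels as many of them correctly as possible.*

Predicting the more frequent label gives a 2-approximation. This paper asks how far below 2 an efficient algorithm can go.

Ben-David, Eiron and Long [5] proved that every constant ratio below $770/767$ is NP-hard for monomials, monotone monomials and axis-aligned hyper-rectangles. They proved the same with $418/415$ for balls and half-spaces, improving a bound of Amaldi and Kann [2] for half-spaces. Bshouty and Burroughs [9] raised the constant for monomials to $59/58$.

The best possible constant, $2-\epsilon$, was reached by Feldman [13] for monomials. For half-spaces it was reached by Feldman, Gopalan, Khot and Ponnuswami [14] and by Guruswami and Raghavendra [17]. Assuming that NP has no randomized quasi-polynomial time algorithms, the results of [13, 14] allow $\epsilon$ to be as small as $2^{-(\log n)^\beta}$ with $\beta<1$. Later work kept $\epsilon$ constant and allowed richer hypotheses [15, 16].

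These results identify the leading term of the best ratio, but not its distance from 2. We show that, as a function of the sample size, this distance is $m^{-1/2+o(1)}$ for all five classes of [5]. We prove both the lower bounds and matching algorithms.

Two qualifications are needed. First, our lower bounds assume exponential hardness of 3SAT, which is stronger than P$\neq$NP. For our sharpest bounds NP-hardness is not to be expected, since our algorithms reach those ratios in quasi-polynomial time. Second, our hard samples for monomials and rectangles have dimension quasi-polynomial in $m$, so for these classes the improvement over [13, 14] is in terms of the sample size, not the dimension. Our hard samples for balls and half-spaces have dimension less than $m$ and total length polynomial in $m$.

Section 2 gives definitions and Section 3 states the results. The lower bounds are proved in Sections 4 and 5, and the algorithms are given in Section 6. Each of these three sections names the earlier ideas that it uses.

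## 2 PRELIMINARIES

We write $[K]=\{1,\dots,K\}$. The function $\log$ and all entropies are in base 2.

**Definition 1** *An input to the* Maximum Agreement *problem for a class $\mathcal C$ is a multi-set of $m$ examples $(x,y)$, where $x$ is a point of dimension $n$ and $y\in\{0,1\}$. The* agreement *of $f\in\mathcal C$ is the number of examples with $f(x)=y$, and $\mathrm{opt}$ is the largest agreement in $\mathcal C$. A randomized algorithm has* ratio *$\gamma$ if on every input, with probability at least $2/3$, it outputs a member of $\mathcal C$ with agreement at least $\mathrm{opt}/\gamma$.*

A ratio below 1 is read as 1. Points are Boolean for monomials (conjunctions of literals) and monotone monomials (conjunctions of variables). They are rational for rectangles $\prod_i[r_i,s_i]$, closed Euclidean balls, and half-spaces $\{x:w\cdot x\ge\theta\}$.

We use two hypotheses, both in their randomized forms.

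**ETH** [20]. For some $\delta>0$, no randomized algorithm decides 3SAT on $N$ variables in time $O(2^{\delta N})$. By the sparsification lemma [20], one may equally let $N$ be the number of clauses.

**Gap-ETH** [11, 23]. For some $\delta,\epsilon>0$, no randomized algorithm running in time $O(2^{\delta N})$ distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates at least an $\epsilon$ fraction of the clauses.

An instance of GAP-CSP has $N$ variables over a fixed alphabet $\Sigma$. Its binary constraints form a loopless graph with degrees between 1 and a constant $\Delta$. A yes-instance is satisfiable. In a no-instance every assignment violates at least a fixed fraction $\epsilon_0>0$ of the constraints.

**Theorem 2 (Dinur [10])** *For suitable constants $\Sigma,\Delta,\epsilon_0$ and $a$, 3SAT with $N_0$ clauses reduces in polynomial time to GAP-CSP with $N_0\le N=O(N_0\log^aN_0)$ variables.*

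The bounded-degree, loopless form is obtained by the standard linear-size transformations, namely expander replacement and the clause–variable construction. The same transformations reduce the problem in Gap-ETH to GAP-CSP, for suitable constants, with a linear increase in size.

A *reduction with slack $s$* maps an instance of a decision problem to a random sample of size $m$. With probability at least $0.9$, a yes-instance must give $\mathrm{opt}\ge m-s$ and a no-instance must give $\mathrm{opt}\le m/2+s$. Instances are assumed sufficiently large throughout.

**Lemma 3** *If $12s/m<g\le1$, then a reduction with slack $s$ and an algorithm of ratio $2-g$ together decide the original problem with bounded error.*

**Proof:** If $\mathrm{opt}\ge m-s$, a successful run returns agreement at least
$$(m-s)\left(\frac12+\frac g4\right)\ge \frac m2-\frac s2+\frac{gm}8>\frac m2+s.$$
Run the algorithm a constant number of times, and accept if some output has agreement above $m/2+s$. ∎

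## 3 MAIN RESULTS

We begin with the lower bounds.

**Theorem 4** *Consider Maximum Agreement for monomials, for monotone monomials, or for axis-aligned hyper-rectangles.*

*(a) There is a constant $c$ such that, under ETH, no randomized polynomial time algorithm has ratio*
$$2-(\log\log(mn))^c\sqrt{\frac{\log(mn)}m}.$$

*(b) Under Gap-ETH, for every function $\omega$ tending to infinity, no randomized polynomial time algorithm has ratio*
$$2-\omega(mn)\sqrt{\frac{\log(mn)}m}.$$

**Theorem 5** *Under ETH, no randomized polynomial time algorithm for Maximum Agreement with closed balls, or with half-spaces, has ratio*
$$2-\frac{2^{(\log m)^{0.7}}}{\sqrt m}.$$
*This holds even for samples of dimension at most $m^{1/2+o(1)}$.*

The upper bound needs no assumption.

**Theorem 6** *For each of the five classes and every $C\ge1$, there is a randomized algorithm for Maximum Agreement with ratio*
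$$2-C\sqrt{\frac{\log(mn)}m}.$$
*Its running time is $(mn)^{O(C^2)}$ times a polynomial in the input length.*

**Corollary 7** *Assume ETH and fix $\alpha>0$. For each of the five classes, the ratio $2-m^{-\alpha}$ is achievable in randomized polynomial time if and only if $\alpha\ge1/2$.*

The "if" part follows from Theorem 6. The "only if" part follows from Lemma 3, because the reductions proving Theorems 4(a) and 5 have slack $m^{1/2+o(1)}$.

## 4 MONOMIALS AND RECTANGLES

We group the variables of a GAP-CSP instance into about $\sqrt N$ blocks, as in birthday repetition [1]. In a no-instance, even a long list of assignments to the blocks will satisfy very few tuples of blocks. We prove this by the conditioning argument of correlation rounding [4, 25]; see [8] for a related use of entropy. The view of a monomial as a set cover comes from [21, 13]. The use of one set for each satisfying local assignment is as in [12].

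### 4.1 CONSTRUCTING THE SAMPLE

Fix a GAP-CSP instance with $N$ variables, and let $K=\lceil\sqrt N\rceil$. Place each variable independently and uniformly in one of the blocks $B_1,\dots,B_K$.

A *symbol* is a pair $(i,\sigma)$ with $\sigma\in\Sigma^{B_i}$. Symbols $(i,\sigma)$ and $(j,\sigma')$ are *compatible* if they agree on common variables and together satisfy all constraints inside $B_i\cup B_j$. We abort if some block has more than $2K$ variables. Otherwise there are at most $u=K|\Sigma|^{2K}$ symbols, and $\log u=\Theta(\sqrt N)$.

The reduction has an even integer parameter $r\ge8\log N$. For a small constant $\kappa\in(0,1)$, fixed in Lemma 9, put
$$\tau=\lceil2r/\kappa\rceil,\qquad q=\tau+\lceil(\tau+1)r/\kappa\rceil=\Theta(r^2),\qquad h=2^{r/2}.$$
We will choose $r$ so that $q\le K$.

A *clique* is a $q$-tuple of pairwise compatible symbols, with repetition allowed. Its *type* is the corresponding tuple of block indices in $[K]^q$. A set $\Lambda$ of symbols *covers* a tuple if some clique of that type has all its symbols in $\Lambda$.

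The sample has one Boolean coordinate for each clique. We pad it to dimension $n=u^q$ with coordinates that are always 1. It has $m=2h$ examples, drawn independently as follows.

- For each of $h$ examples labeled 0, choose a uniform tuple in $[K]^q$. The point is 0 exactly at the cliques of that type.
- For each of $h$ examples labeled 1, *mark* every symbol independently with probability $h^{-1/2}$. The point is 0 exactly at the cliques containing a marked symbol.

We have $\log(mn)=\Theta(r^2\sqrt N)$, and the construction takes time polynomial in $mn$.

### 4.2 ANALYSIS OF THE REDUCTION

**Lemma 8** *There is a constant $\epsilon>0$ such that the following holds with probability at least $0.98$. Every block has at most $2K$ variables. Moreover, in a no-instance, every assignment gives incompatible symbols to at least $\epsilon K^2$ ordered pairs of blocks.*

**Proof:** The first statement fails with probability $o(1)$, by the Chernoff bound.

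Orient the $E=\Theta(N)$ constraints arbitrarily, and let $e_{ij}$ count those from $B_i$ to $B_j$. Two disjoint constraints fall on the same ordered pair of blocks with probability $K^{-2}$. Hence
$$\mathbf E\sum_{i,j}e_{ij}^2\le E^2/K^2+2\Delta E=O(N).$$
By Markov's inequality the sum is $O(N)$ with probability at least $0.99$. In that case, by Cauchy–Schwarz, any $\epsilon_0E$ constraints occupy at least $(\epsilon_0E)^2/O(N)=\Omega(K^2)$ ordered pairs. ∎

From now on, fix a partition with these properties.

**Lemma 9** *Let $\kappa=(\epsilon/4)^2$. In a no-instance, a set $\Lambda$ of at most $K2^r$ symbols covers less than a $2^{-r}$ fraction of $[K]^q$.*

**Proof:** Suppose otherwise, and let $I=(I_1,\dots,I_q)$ be a uniformly random covered tuple. Then $H(I)\ge q\log K-r$.

Whether a tuple is covered depends only on its set of entries. For each such set, fix one compatible choice of symbols from $\Lambda$. This turns $I$ into a random clique $X=(X_1,\dots,X_q)$ whose distribution is invariant under permutations of the coordinates.

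By this symmetry and the subadditivity of entropy,
$$
\begin{aligned}
(q-t+1)\,H(I_t\mid X_{<t})&\ge H(I_t,\dots,I_q\mid X_{<t})\\
&\ge H(I)-H(X_{<t})\\
&\ge q\log K-r-(t-1)(\log K+r)\\
&=(q-t+1)\log K-tr.
\end{aligned}
$$
The choice of $q$ therefore gives
$$H(I_t\mid X_{<t})\ge\log K-\kappa\qquad\text{for all }t\le\tau+1.\tag{1}$$

Put $\eta_t=H(X_t\mid X_{<t})$. Then $\eta_1\le\log K+r$, and $\eta_{\tau+1}\ge\log K-\kappa$ by (1). So some $t\le\tau$ satisfies
$$\eta_t-\eta_{t+1}\le(r+\kappa)/\tau\le\kappa.$$
By symmetry, $\eta_t-\eta_{t+1}$ is the mutual information of $X_t$ and $X_{t+1}$ given $X_{<t}$.

Together with (1), this lets us condition on a value of $X_{<t}$ under which both the mutual information and $\log K-H(I_t)$ are at most $2\kappa$. Under this conditioning $X_t$ and $X_{t+1}$ have a common distribution $\mu$. By Pinsker's inequality, in total variation distance,

- $(X_t,X_{t+1})$ is within $\sqrt\kappa$ of $\mu\times\mu$, and
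- $I_t$ is within $\sqrt\kappa$ of uniform.

Let $\mu_i$ be $\mu$ conditioned on block $i$, or any distribution on the symbols of that block if it has probability zero. The average $\nu$ of the $\mu_i$ is within $\sqrt\kappa$ of $\mu$. Since $X_t$ and $X_{t+1}$ are always compatible, two independent draws from $\nu$ are incompatible with probability at most $3\sqrt\kappa$.

Now assign each block $i$ independently according to $\mu_i$. The expected fraction of incompatible ordered pairs is at most $3\sqrt\kappa+1/K<\epsilon$. This contradicts Lemma 8. ∎

Put
$$\lambda=\lceil2\sqrt h\ln h\rceil,\qquad z=\left\lceil\frac{2\lambda\ln(u+1)}{\ln h}\right\rceil=O(\sqrt{Nh}).$$

**Lemma 10** *With probability $1-o(1)$ the sample has the following properties.*

*(a) Every symbol is marked in at most $2\sqrt h$ positive examples.*

*(b) For every set of $\lambda$ symbols, fewer than $z$ positive examples mark none of them.*

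*(c) In a no-instance, every set of at most $\lambda$ symbols covers the tuples of fewer than $z$ negative examples.*

**Proof:** By the Chernoff bound, (a) fails with probability at most $ue^{-\sqrt h/3}$. This is $o(1)$ because $\sqrt h\ge N^2$.

Fix a set as in (b) or (c). In (b), a given positive example marks none of its symbols with probability $(1-h^{-1/2})^\lambda\le h^{-2}$. In (c), Lemma 9 applies because $\lambda\le K2^r$, so a given tuple is covered with probability at most $2^{-r}=h^{-2}$.

In either case, the probability that this happens for $z$ examples is at most $h^zh^{-2z}\le(u+1)^{-2\lambda}$. There are at most $(u+1)^\lambda$ sets to consider. ∎

**Lemma 11** *For monomials, monotone monomials and rectangles, the reduction has slack $O(\sqrt{Nm})$. The implied constant does not depend on $r$.*

**Proof:** Assume the conclusions of Lemma 10. Rectangles and monomials induce the same subsets of the Boolean cube. It therefore suffices to exhibit a good monotone monomial for a yes-instance, and to bound all monomials for a no-instance.

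A satisfying assignment determines $K$ symbols. Take the conjunction of the coordinates of all cliques made of these symbols. There is such a clique of every type, so every negative example is rejected. By (a), at most $2K\sqrt h$ positive examples are rejected.

Now consider a no-instance and a monomial $M$. Suppose first that $M$ contains a negated literal. If it negates a padding coordinate, $M$ accepts no example. If it negates the coordinate of a clique, $M$ accepts only those positive examples that mark a symbol of that clique. By (a), its agreement is then at most $h+2q\sqrt h\le h+2K\sqrt h$.

Suppose instead that $M$ is monotone, and let $\Lambda$ be the set of symbols in its cliques. If $|\Lambda|\ge\lambda$, then $M$ accepts fewer than $z$ positive examples, by (b). If $|\Lambda|<\lambda$, it rejects fewer than $z$ negative examples, by (c). In both cases its agreement is at most $h+z$. ∎

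**Proof of Theorem 4:** For (a), apply Theorem 2 and take
$$r=\Theta\big(N^{1/4}/(\log N)^{(a+1)/2}\big).$$
Then $q\le K$ and $\log(mn)=\Theta(N/\log^{a+1}N)=o(N_0)$. The slack $s$ satisfies
$$\frac sm=O\left(\sqrt{N/m}\right)=O\left((\log\log(mn))^{(a+1)/2}\sqrt{\log(mn)/m}\right).$$
Let $c=a/2+1$. By Lemma 3, an algorithm with the stated ratio would decide 3SAT in time $2^{o(N_0)}$. Here $\log m=N^{1/4-o(1)}$, so $s=m^{1/2+o(1)}$, as Corollary 7 requires.

For (b), start from a GAP-CSP instance of linear size. For a small constant $\beta>0$, take $r=2\lceil\sqrt\beta\,N^{1/4}\rceil$. Then $q\le K$, $\log(mn)=\Theta(\beta N)$, and
$$\frac sm=O\left(\beta^{-1/2}\sqrt{\log(mn)/m}\right).$$
Since $\omega$ tends to infinity, Lemma 3 applies for all large $N$. It gives an algorithm running in time $2^{O(\beta N)}$, with an implied constant independent of $\beta$. For small enough $\beta$ this contradicts Gap-ETH. ∎

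## 5 HALF-SPACES AND BALLS

Here we reduce directly from 3SAT. We first build a linear system that has a very sparse solution when the formula is satisfiable. When it is not, every normalized solution is far denser. We then turn the system into a sample.

The system uses low-degree moments of assignments in superposition, in the spirit of Khot and Saket [22]. Sparse tables subject to moment constraints also appear in recent hardness results for lattices; see [18]. Lemma 13 is the expander argument of Berinde et al. [6]. Random combinations of equations, and their replacement by pairs of inequalities, follow [2, 3, 14, 17].

### 5.1 CONSTRUCTING THE LINEAR SYSTEM

Let $\varphi$ be a 3-CNF formula. After padding, it has $N=D^3$ variables. Divide them into blocks $B_1,\dots,B_D$ of $D^2$ variables each. Put
$$T=D^2,\qquad W=2^{\lfloor N/\log N\rfloor},\qquad L=W/256,\qquad X=[W]\times\{0,1\}^{D^2}.$$

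Let $\mathcal P$ be the space of real polynomial functions of degree at most $T$ on $\{0,1\}^N$. Call a subcube *forbidden* if it fixes at most $T$ variables and the fixed values falsify a clause. Let $V$ be the space of linear functionals on $\mathcal P$ that vanish on the indicators of all forbidden subcubes. Then $\dim V\le(N+1)^T$. The *mass* of $v\in V$ is $v(1)$.

For an assignment $\sigma$ to $B_i$, let
$$V_{i,\sigma}=\{v\in V: v(f)=v(f|_{B_i=\sigma})\text{ for all }f\in\mathcal P\}.$$

Choose a family $\mathcal G$ of $2N$ independent, uniformly random maps from $X$ to $[W]$. The system has two kinds of unknowns.

- For every sequence $\pi$ of at most $D^2$ members of $\mathcal G$ and every $b\in[W]$, there is an unknown $v_{\pi,b}\in V$.
- For every such $\pi$ of length $j<D^2$ and every $(b,\sigma)\in X$, there is an unknown $u_{\pi,b,\sigma}\in V_{i,\sigma}$, where $i=1+(j\bmod D)$. We call these unknowns *cells*.

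For every $\pi$ of length less than $D^2$, every $g\in\mathcal G$ and all $b,b'\in[W]$, we impose
$$v_{\pi,b}=\sum_\sigma u_{\pi,b,\sigma},\qquad\qquad v_{\pi g,b'}=\sum_{(b,\sigma):\,g(b,\sigma)=b'}u_{\pi,b,\sigma}.\tag{2}$$
Thus each step splits the functionals according to the value of one block, and then hashes the pieces back into $W$ places.

The *mass of a solution* is the mass of $v_{\emptyset,1}$. Let $\Pi\le(2N)^{D^2}$ be the number of sequences of length less than $D^2$, so that there are $\Pi|X|$ cells. The solutions form a vector space defined over the rationals, of dimension
$$d\le W\cdot2^{O(D^2\log N)}.$$

### 5.2 ANALYSIS OF THE LINEAR SYSTEM

For $1\le i\le D+1$, let $\mathcal P_i$ consist of the members of $\mathcal P$ that depend only on $B_i,\dots,B_D$. Let $\|v\|_i$ be the least number of point evaluations of which the restriction of $v$ to $\mathcal P_i$ is a linear combination.

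This number is finite, subadditive in $v$, and unchanged by negating $v$. Since $\mathcal P_{D+1}$ consists of the constants, $\|v\|_{D+1}$ is 1 if $v$ has nonzero mass and 0 otherwise.

**Lemma 12** *(a) If $u\in V_{i,\sigma}$, then $\|u\|_i\le\|u\|_{i+1}$.*

*(b) If $\varphi$ is unsatisfiable and $v\in V$ has nonzero mass, then $\|v\|_1\ge2^{T-3}$.*

**Proof:** For (a), if $f\in\mathcal P_i$, then $u(f)=u(f|_{B_i=\sigma})$ and $f|_{B_i=\sigma}\in\mathcal P_{i+1}$. Take a representation of $u$ on $\mathcal P_{i+1}$ and overwrite block $B_i$ of each of its points by $\sigma$. The result represents $u$ on $\mathcal P_i$.

For (b), write $v(f)=\sum_{a\in A}c_af(a)$ with all $c_a\ne0$. The set $A$ is nonempty. Choose a clause falsified by some point of $A$, and fix its variables to the falsifying values. While at least two points of $A$ remain in the subcube, choose a variable on which they differ and fix it to its less frequent value among them.

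After at most $\log|A|$ such steps, exactly one point $a$ remains. Then $v$ takes the value $c_a\neq0$ on the indicator of the subcube, so the subcube is not forbidden. Hence $3+\log|A|>T$. ∎

**Lemma 13** *With probability $1-o(1)$, the family $\mathcal G$ has the following property. For every $i$ and every table $(u_x)_{x\in X}$ over $V$ with at most $L$ nonzero entries, some $g\in\mathcal G$ satisfies*
$$\sum_{b\in[W]}\Big\|\sum_{x:\,g(x)=b}u_x\Big\|_i\ \ge\ \frac12\sum_{x\in X}\|u_x\|_i.$$

**Proof:** Write $S=2N$, and fix $A\subseteq X$ of size $a\le L$. Expose the $Sa$ values $g(x)$, for $g\in\mathcal G$ and $x\in A$, one at a time. Each repeats an earlier value of the same map with conditional probability at most $2^{-8}$. So the probability of at least $Sa/4$ repeats is at most $2^{Sa}2^{-2Sa}=2^{-2Na}$.

Since $|X|\le2^N$, a union bound shows that, with probability $1-o(1)$,
$$\sum_{g\in\mathcal G}|g(A)|\ge\tfrac34S|A|\qquad\text{whenever }|A|\le L.\tag{3}$$

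Assume (3), and order the support of the table by nonincreasing $\|u_x\|_i$. Call $(x,g)$ *late* if an earlier element has the same image under $g$. By (3), the first $a$ elements account for at most $Sa/4$ late pairs, for every $a$. Summation by parts gives
$$\sum_{(x,g)\text{ late}}\|u_x\|_i\le\frac S4\sum_x\|u_x\|_i.$$

For each $g$ and $b$, subadditivity bounds $\|\sum_{g(x)=b}u_x\|_i$ from below by the value of its first term minus the values of its late terms. Summing over $g$ and $b$ gives at least $(S-2\cdot S/4)\sum_x\|u_x\|_i$. Averaging over $g$ completes the proof. ∎

Fix a family $\mathcal G$ with this property.

**Lemma 14** *If $\varphi$ is satisfiable, some solution of mass 1 has only a $1/|X|$ fraction of nonzero cells. If $\varphi$ is unsatisfiable, every solution of nonzero mass has more than $L$ nonzero cells.*

**Proof:** Let $a$ satisfy $\varphi$. Evaluation at $a$ has mass 1, and it belongs to $V_{i,\sigma}$ when $\sigma$ is the restriction of $a$ to $B_i$. Place this functional at $v_{\emptyset,1}$. Whenever it is at $v_{\pi,b}$ with $|\pi|<D^2$, place it also at $u_{\pi,b,\sigma}$ for this $\sigma$, and at $v_{\pi g,g(b,\sigma)}$ for every $g$. Set all other unknowns to zero. This solves (2) with one nonzero cell for each $\pi$.

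Now let $\varphi$ be unsatisfiable, and suppose that a solution of nonzero mass has at most $L$ nonzero cells. Consider a sequence $\pi$ whose cells use block $B_i$. By Lemma 13, Lemma 12(a) and (2), some $g$ satisfies
$$\sum_b\|v_{\pi g,b}\|_{i+1}\ \ge\ \frac12\sum_{b,\sigma}\|u_{\pi,b,\sigma}\|_{i+1}\ \ge\ \frac12\sum_b\|v_{\pi,b}\|_i.\tag{4}$$

Let $\nu(\pi)$ count the indices $b$ for which $v_{\pi,b}$ has nonzero mass. Suppose that $|\pi|$ is a multiple of $D$ less than $D^2$. Applying (4) for $i=1,\dots,D$ gives an extension $\pi'$ with
$$\nu(\pi')=\sum_b\|v_{\pi',b}\|_{D+1}\ \ge\ 2^{-D}\sum_b\|v_{\pi,b}\|_1\ \ge\ 2^{T-3-D}\,\nu(\pi),$$
where the last step is Lemma 12(b).

Start from $\nu(\emptyset)\ge1$ and do this $D$ times. We obtain a sequence with $\nu\ge2^{D(D^2-D-3)}>W$. This is impossible, since there are only $W$ indices. ∎

### 5.3 CONSTRUCTING THE SAMPLE

Use a rational basis to identify the solution space with $\mathbf R^d$. A rational linear form on solutions is then a vector in $\mathbf Q^d$. The *coordinates* of a cell are its values on the multilinear monomials of degree at most $T$. Each coordinate is such a linear form.

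Put $h=W^2$ and $t=\lceil2\Pi|X|(\ln h)/L\rceil$. Draw a point $x\in\mathbf Q^{d+1}$ as follows.

- Choose $t$ cells independently and uniformly.
- Add up all their coordinates, each multiplied by an independent uniform element of $[2h^2]$. This gives the first $d$ entries of $x$.
- Let the last entry be one more independent uniform element of $[2h^2]$.

Let $e\in\mathbf Q^{d+1}$ be the linear form giving the mass of a solution, with a zero appended. Draw $x_1,\dots,x_h$ independently. The sample consists of the $m=2h$ examples
$$(x_j+\delta e,\,1),\qquad(x_j-\delta e,\,0)\qquad\qquad(j\in[h]),$$
where $\delta>0$ is a small rational number fixed in Lemma 17.

### 5.4 ANALYSIS OF THE SAMPLE

**Lemma 15** *If $\varphi$ is satisfiable, then with probability at least $0.99$, both some half-space and some ball have agreement at least $m-O(\Pi W\log h)$.*

**Proof:** Let $y$ be the sparse solution of Lemma 14, and put $w=(y,0)$. Then $w\cdot e=1$ and
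$$\Pr[w\cdot x_j\ne0]\le t/|X|=O(\Pi(\log h)/W).$$
By Markov's inequality, with probability at least $0.99$, all but $O(\Pi W\log h)$ indices satisfy $w\cdot x_j=0$.

For these indices $w\cdot(x_j\pm\delta e)=\pm\delta$. So the half-space $\{x:w\cdot x\ge0\}$ labels both examples correctly, and neither lies on its boundary. A sufficiently large ball tangent to that boundary does the same. ∎

Every ball and every half-space has the form $\{x:Q(x)\ge0\}$, where
$$Q(x)=\alpha\,(x\cdot x)+w\cdot x+\theta.$$
These functions form a vector space of dimension $d+3$. Call $Q$ *active* if $\alpha\ne0$ or $w\cdot e\ne0$.

**Lemma 16** *If $\varphi$ is unsatisfiable, then with probability $1-o(1)$, every active $Q$ vanishes at $x_j$ for at most $3(d+3)$ indices $j$.*

**Proof:** First fix an active $Q$ and draw one point $x$. Once the cells are chosen, $Q(x)$ is a polynomial of degree at most two in the remaining random numbers.

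If $\alpha\ne0$, this polynomial is nonzero, because the square of the last entry has coefficient $\alpha$. If $\alpha=0$, the first $d$ entries of $w$ describe a solution of nonzero mass. The polynomial is then nonzero provided that one of the chosen cells is nonzero in this solution. By Lemma 14, this fails with probability at most
$$\left(1-\frac L{\Pi|X|}\right)^t\le h^{-2}.$$
The Schwartz–Zippel lemma now gives $\Pr[Q(x)=0]\le2h^{-2}$ in both cases.

For each $A_0\subseteq[h]$ of size at most $d+3$, choose an active function $Q_{A_0}$ that vanishes at the points indexed by $A_0$, if there is one. Let the choice depend only on those points. The probability that some $Q_{A_0}$ vanishes at $2(d+3)$ further points is at most
$$(h+1)^{d+3}\,(h\cdot2h^{-2})^{2(d+3)}=o(1).$$

Assume that this does not happen, and let an active $Q$ vanish at the points indexed by $A$. Choose $A_0\subseteq A$ indexing a basis for the linear forms $Q'\mapsto Q'(x_j)$, $j\in A$. Then $Q_{A_0}$ exists and vanishes at all the points indexed by $A$. Hence $|A|\le3(d+3)$. ∎

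**Lemma 17** *From $e,x_1,\dots,x_h$ one can compute in polynomial time a rational $\delta>0$ with the following property. If the conclusion of Lemma 16 holds, every ball and every half-space has agreement at most $h+3(d+3)$.*

**Proof:** Regard $\alpha$ and $w\cdot e$ as linear forms in $Q$. Suppose that one of them lies in the span of some of the forms $Q\mapsto Q(x_j)$. By Cramer's rule, it is then a combination of them whose coefficients have absolute values summing to at most a bound $\Gamma$. We may take $\Gamma$ to be 2 raised to a fixed polynomial in the bit length of the data. Put
$$\Gamma'=1+2\max_j|x_j\cdot e|,\qquad\delta=\frac1{2\Gamma\Gamma'}.$$

Fix a hypothesis $\{Q\ge0\}$, and let $A$ index the pairs in which it labels both examples correctly. Its agreement is at most $h+|A|$, and we may assume that $A$ is nonempty. With $\tilde Q=Q+\alpha\delta^2(e\cdot e)$ we have
$$Q(x_j\pm\delta e)=\tilde Q(x_j)\pm\delta\,(w\cdot e+2\alpha\,x_j\cdot e).$$
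For $j\in A$, the value with the plus sign is nonnegative and the other is negative. Therefore $\mu=\max(|\alpha|,|w\cdot e|)$ is positive, and $|\tilde Q(x_j)|\le\delta\Gamma'\mu$ for all $j\in A$.

If both $\alpha$ and $w\cdot e$ lay in the span of the evaluations indexed by $A$, then applying them to $\tilde Q$ would give $\mu\le\Gamma\delta\Gamma'\mu=\mu/2$. So one of them lies outside that span. This means that some active function vanishes at $x_j$ for every $j\in A$. Hence $|A|\le3(d+3)$. ∎

**Proof of Theorem 5:** The reduction runs in time $2^{O(N/\log N)}$ and produces $m=2W^2$ examples. By Lemmas 15–17, both its slack and its dimension are at most
$$W\cdot2^{O(D^2\log N)}\le\sqrt m\cdot2^{O(N^{2/3}\log N)}.$$
Since $\log m=\Theta(N/\log N)$, the last exponent is $o((\log m)^{0.7})$. By Lemma 3, an algorithm with the stated ratio would decide 3SAT in time $2^{o(N)}$. ∎

## 6 MATCHING ALGORITHMS

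We now prove Theorem 6. The algorithms repeatedly draw a subsample in the hope that it is free of errors, as in Kearns and Li [21]. For balls and half-spaces this works only when the points have small rank, and a separate argument handles large rank.

For monotone monomials, first delete any negative examples at the all-ones point. This changes no agreement, and we may continue with the reduced $m$ and the original value of $\log(mn)$. Each of the five classes then has a member that accepts all positive examples and a member that rejects all negative examples. The better of the two has agreement at least $m/2$.

In each class one can find in polynomial time a hypothesis consistent with a given set of examples, when there is one. For monomials, monotone monomials and rectangles, take the smallest member containing the positive points. For half-spaces and balls, use linear programming on the coefficients of $\alpha(x\cdot x)+w\cdot x+\theta$, with $\alpha=0$ and $\alpha\le-1$ respectively.

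Put $k=\lceil C\sqrt{m\log(mn)}\rceil$. If $k\ge m/100$, then $m=O(C^2\log(mn))$, and we find the optimum by trying every subset of the sample. So assume that $k<m/100$. It is enough to achieve the following goal:

> *whenever $\mathrm{opt}\ge m-k$, find a hypothesis with agreement at least $m/2+k$.*

Indeed, the ratio is then at most
$$\max\left\{\frac{m-k}{m/2},\ \frac m{m/2+k}\right\}\le2-\frac{2k}m.$$
For the rest of the section, let $f^*$ be a hypothesis that makes at most $k$ errors.

### 6.1 AN ALGORITHM FOR MONOMIALS AND RECTANGLES

If some label occurs at least $m/2+k$ times, we are done. Otherwise each label occurs more than $m/2-k$ times.

Choose $3k$ positive examples at random without replacement, and take the smallest hypothesis $f$ containing them. The probability that $f^*$ accepts them all is at least
$$\left(1-\frac k{m/2-4k}\right)^{3k}=2^{-O(k^2/m)}=(mn)^{-O(C^2)}.$$
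In that case $f\subseteq f^*$, so $f$ accepts at most $k$ negative examples. Its agreement is at least
$$3k+(m/2-k)-k=m/2+k.$$
Repeating $(mn)^{O(C^2)}$ times and keeping the best hypothesis achieves the goal.

### 6.2 AN ALGORITHM FOR HALF-SPACES AND BALLS

The next lemma is an analogue, for real vectors, of the Poljak–Turzík bound for acyclic subgraphs [24]. Related flats appear in Hansen's work [19]. We use the Sylvester–Gallai theorem in the following form: if finitely many lines through the origin span a real space of dimension at least three, then some plane contains exactly two of them.

**Lemma 18** *Let $\mathcal A$ be a multi-set of nonzero rational vectors of rank $\rho$, no two of which point in opposite directions. In polynomial time one can find $w$ such that $w\cdot a\ne0$ for all $a\in\mathcal A$ and*
$$\sum_{a\in\mathcal A}\operatorname{sign}(w\cdot a)\ge\rho/2.$$

**Proof:** We use induction on $\rho$, the case $\rho=0$ being trivial. For a subspace $F$ of $\operatorname{span}\mathcal A$, call a line through the origin of $(\operatorname{span}\mathcal A)/F$ *unbalanced* if its two open rays contain different numbers of images of members of $\mathcal A$. For $F=0$ there is an unbalanced line.

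Suppose that the quotient has dimension at least three and has an unbalanced line. We claim that some $a\in\mathcal A\setminus F$ can be added to $F$ so that an unbalanced line remains. Balanced lines contribute no imbalance after projection, so they can be ignored. There are two cases.

- If the unbalanced lines do not span the quotient, choose $a$ with image outside their span. They remain distinct lines in the new quotient.
- If they do span it, take a plane containing exactly two of them, and choose $a$ with image on the first. The plane becomes a line whose imbalance is that of the second.

By trying every $a$ at each step, we reach a subspace $F$, spanned by members of $\mathcal A$, whose quotient has dimension one or two and has an unbalanced line.

Consider vectors $w_1$ orthogonal to $F$ and to no member of $\mathcal A\setminus F$. The integer $\sum_{a\notin F}\operatorname{sign}(w_1\cdot a)$ changes when $w_1$ crosses the annihilator of an unbalanced line, and it changes sign when $w_1$ is negated. So it is at least 1 for some $w_1$. We find such a vector by examining the $O(|\mathcal A|)$ regions into which the annihilators divide this space of dimension at most two.

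The multi-set $\mathcal A\cap F$ has rank $\rho-1$ or $\rho-2$. Let $w_2$ be the vector given for it by induction, and take $w=Mw_1+w_2$ with $M$ large. The sum of signs is at least $1+(\rho-2)/2$. Each of the at most $\rho$ stages adds polynomially many bits to $w$. ∎

Set aside pairs of examples with equal points and opposite labels until none remain. Every hypothesis labels exactly one example of each pair correctly, so there are at most $k$ pairs. Map each remaining example $(x,y)$ to the vector $(2y-1)(x,1)$, and let $\rho$ be the rank of these vectors. No two of them point in opposite directions.

Lemma 18 gives a half-space with agreement at least $m/2+\rho/4$ on the whole sample. None of the remaining points lies on its boundary, so a suitable ball of polynomial bit length has the same agreement. If $\rho\ge4k$, we are done.

Otherwise the vectors $(x,1,x\cdot x)$, taken over the whole sample, have rank at most $5k+1$. Both classes then have VC-dimension at most $5k+1$ on the sample points. We use the theorem of Blumer et al. [7]. For a class of VC-dimension $O(k)$ and $O(k)$ independent examples labeled by a member of the class, it says that with probability at least $1/2$ every consistent hypothesis has error at most $1/10$.

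Draw that many examples uniformly from the sample, and look for a consistent hypothesis. With probability at least $(1-k/m)^{O(k)}=(mn)^{-O(C^2)}$, the hypothesis $f^*$ labels them all correctly. Conditioned on this event, they are independent and uniform among the examples that $f^*$ labels correctly. So with conditional probability at least $1/2$, the hypothesis found has agreement at least
$$0.9(m-k)\ge m/2+k.$$
Repeating $(mn)^{O(C^2)}$ times achieves the goal and completes the proof of Theorem 6. ∎

## 7 CONCLUSION

Under ETH, the best ratio achievable in polynomial time, as a function of the sample size, is $2-m^{-1/2+o(1)}$ for each of the five classes studied in [5]. The reductions produce a gap in the value of the optimum, so the lower bounds also apply to algorithms that only estimate the best agreement.

Under Gap-ETH, the bounds for monomials, monotone monomials and rectangles meet at $2-\Theta(\sqrt{\log(mn)/m})$. Our proof does not show that this threshold persists when the dimension is polynomial in $m$. For balls and half-spaces, a factor of at most $2^{(\log m)^{0.7}}$ remains between the second-order terms of the two bounds, and we do not know which is closer to the truth.
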